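# Computational limits of non-linear matrix estimation at growing rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of an $N\times N$ Gaussian Gram matrix of rank $d\to\infty$ whose entries pass through an arbitrary fixed channel. We determine the exponent $a_\star$ for which the problem becomes tractable at $N\approx d^{a_\star}$. It depends on two integers: the order $k$ of the first non-zero Fisher score, and the order $k_o$ of the first non-zero odd one. Above the threshold, a polynomial-time algorithm recovers the entries (their squares, for one class of channels). Below it, under a mild noise condition, no low-degree estimator improves on denoising each entry separately. The two bounds match up to polylogarithmic factors. In this sense a polynomial statistical–computational gap occurs exactly when the Fisher information vanishes. Moreover, an entrywise transformation of the data does not always expose the signal at the threshold. For $k=2$ the exponent takes the values $3/2,\,5/3,\,7/4,\dots$, which are attained by weighting each entry with products of triangle counts.

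## 1 Introduction and Related Work

A low-rank matrix is often seen only through a noisy non-linear function of its entries, such as a quantization or the presence of an edge in a graph. At rank one the situation is well understood. A channel with non-zero Fisher information is equivalent to additive Gaussian noise [2, 3]. Mergny, Ko, Krzakala and Zdeborová [1] treated channels with zero Fisher information. If the first non-vanishing derivative of the log-likelihood has order $k_F$, the signal entries must have size $N^{-1/(2k_F)}$. Applying that derivative entrywise then gives a spiked Wigner matrix, the *Fisher matrix*, which is the best entrywise preprocessing for principal component analysis (PCA).

Those authors suggested that $k_F$ is the counterpart of the exponents that govern the cost of learning in neural networks. At rank one, however, it only rescales the signal, and the statistical and algorithmic scales coincide. We ask what zero Fisher information costs computationally once the rank grows. The model is
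$$Y_{uv}\sim p_{\rm out}(\cdot\mid W_{uv}),\qquad W_{uv}=\frac{\langle x_u,x_v\rangle}{\sqrt d},\qquad x_1,\dots,x_N\overset{\rm iid}{\sim}\mathsf N(0,I_d).\tag{1.1}$$

Each of the $d$ coordinates contributes a rank-one spike of size $d^{-1/2}$, for which the other coordinates act as Gaussian noise. Let $k$ be the index $k_F$ of this rank-one problem. There are three natural guesses for the threshold. The rank-one theory suggests $N\approx d^k$. Counting parameters suggests $N\approx d$. If all vectors but one were known, the problem would be a single-index model with threshold $d^{\max(1,k/2)}$ [5].

None of these guesses is right in general. With $k_o\in[k,\infty]$ the first odd order at which a Fisher score is non-zero, the threshold is $N\approx d^{a_\star}$, where
$$a_\star=\begin{cases}(k+1)/2&\text{if }k_o\le k+1,\\[2pt] 2-2/(k_o+1)&\text{if }k=2,\\[2pt] k/2+1&\text{otherwise.}\end{cases}\tag{1.2}$$
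The first two lines agree when both apply.

**Main Contributions —** On the **algorithmic side**:

1. We give the spiked decomposition of entrywise transforms of the data (Proposition 3.1). For even $k$ and $N\le d^{k/2+1}$, no bounded transform has an eigenvalue beyond $\tilde O(\sqrt N)$, once a bounded-rank term depending only on the norms $\|x_u\|$ is removed.
2. We introduce the *book matrix*. When $k$ is even and $a_\star<k/2+1$, it has $W$ as a spike already at $N\approx d^{a_\star}$ (Theorem 3.2).
3. For every informative channel, we obtain consistent polynomial-time estimation at $N\ge d^{a_\star}\,\mathrm{polylog}\,d$ (Theorem 3.4).

On the side of **lower bounds**:

1. For $N\le d^{a_\star}/(D\log d)^C$, estimators of coordinate degree $D$ gain nothing about $W_{12}$ from the entries other than $Y_{12}$ (Theorem 3.5). The main step is a sharp extremal inequality for families of Eulerian graphs (Proposition D.1).
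2. The statistical threshold is $N\asymp d$ for every informative channel, so there is a polynomial gap exactly when $k\ge2$ (Corollary 3.6).

The table lists the exponents of $d$ in the first cases.

| $(k,k_o)$ | $(1,1)$ | $(2,3)$ | $(2,5)$ | $(2,\infty)$ | $(3,3)$ | $(4,5)$ | $(4,\ge7)$ |
|---|---|---|---|---|---|---|---|
| Single-index model | 1 | 1 | 1 | 1 | 3/2 | 2 | 2 |
| **Threshold $a_\star$** | **1** | **3/2** | **5/3** | **2** | **2** | **5/2** | **3** |
| Rank-one prediction | 1 | 2 | 2 | 2 | 3 | 4 | 4 |

**Further Related works —** The spectra of non-linear rank-one models are studied in [4]. The index $k$ is also the generative exponent of [5]. At growing rank, recovery thresholds are known for threshold kernels [6, 7, 8] and for smooth kernels with a non-zero linear term [9]. Additive non-Gaussian noise at extensive rank is considered in [10]. In all these cases the first-order score is non-zero. For kernels whose first eigenvalues vanish, [9] conjectures the threshold for *detection*, a different task. We know of no earlier result that gives the estimation exponent for general channels.

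Several of our tools have precedents. Signed triangles detect geometry [11]. Triangle-based spectral methods appear in [12, 13], and motif counts beat the Kesten–Stigum bound in block models with many communities [14]. Our lower bound starts from the cumulant method of Schramm and Wein [15], used with coordinate degree as in [16]. Subgraph moments of geometric graphs are bounded in [17]. Low-degree bounds are standard evidence of hardness, but they do not exclude every efficient algorithm [18].

## 2 Model and Assumptions

### 2.1 Notations

The variable $G$ is standard normal and $\mathrm{He}_\ell$ is the monic Hermite polynomial. For a real or Hilbert-valued function $\zeta$ we set $\hat\zeta(\ell)=\mathbb E[\zeta(G)\mathrm{He}_\ell(G)]$. The operator norm is $\|\cdot\|$ and the entrywise product is $\circ$.

Limits are taken as $d\to\infty$. Constants may depend on the channel and on fixed test functions. We write $A\prec B$, or $A=\tilde O(B)$, if $|A|\le(\log d)^CB$ with probability tending to one, uniformly over matrix indices.

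A random $n\times n$ matrix is **residual** if it equals $J+E$ with
$$\operatorname{rank}J=O(1),\qquad \max_{u,v}|J_{uv}|\prec1,\qquad \|E\|\prec\sqrt n .$$

### 2.2 Structure of the Model

We observe $Y_{uv}=Y_{vu}$ for $u\ne v$, drawn from (1.1) independently given the $x_u$. The outputs lie in a standard Borel space. We write
$$x_u=\sqrt d\,\rho_u\theta_u,\qquad \rho_u^2=1+\sqrt{2/d}\;\xi_u,\qquad S_{uv}=\sqrt d\,\langle\theta_u,\theta_v\rangle,$$
with $\|\theta_u\|=1$. Thus $W_{uv}=\rho_u\rho_vS_{uv}$, and $\xi_u$ is asymptotically standard normal.

Let $g_\ell$ be the orthonormal (Gegenbauer) polynomials of $S_{12}$. Let $\mathsf d_\ell\sim d^\ell/\ell!$ be the dimension of the spherical harmonics of degree $\ell$.

### 2.3 Definitions

Let $Y_0\sim p_{\rm out}(\cdot\mid G)$. The **Fisher scores** and the two indices are
$$s_\ell(y)=\mathbb E[\mathrm{He}_\ell(G)\mid Y_0=y],\qquad k=\inf\{\ell\ge1:s_\ell\ne0\},\qquad k_o=\inf\{\ell\text{ odd}:s_\ell\neq0\}.$$
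The channel $w\mapsto\mathbb E\,p_{\rm out}(\cdot\mid G+w)$ has likelihood ratio $\sum_\ell s_\ell w^\ell/\ell!$ relative to $w=0$. Hence $k$ is its critical Fisher index in the sense of [1]. We have $k_o=\infty$ exactly when the channel is almost everywhere even in $w$.

For bounded $\phi$, put $\bar\phi(w)=\int\phi\,dp_{\rm out}(\cdot\mid w)$. The Hermite coefficients of $\bar\phi$ are $\phi_\ell:=\mathbb E[\phi(Y_0)s_\ell(Y_0)]$, so
$$\phi_\ell=0\quad\text{if }1\le\ell<k,\ \text{ or if }\ell<k_o\text{ is odd}.\tag{2.1}$$

There are three types of channels. The integer $j$ is the power of $W_{uv}$ that we estimate.

- **Type I:** $k$ is odd. Here $j=1$ and $a_\star=(k+1)/2$.
- **Type II:** $k$ is even and $k_o=k+1$, or $k=2$ and $k_o<\infty$. Here $j=1$, $r:=(k_o-1)/k$ is an integer, and $a_\star=k_o/(r+1)$.
- **Type III:** all other channels. Here $k$ is even, $k_o\ge k+3$, $j=2$ and $a_\star=k/2+1$.

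For Type II, choose bounded $\phi,\psi$ with $\phi_{k_o}\ne0$, $\psi_k\ne0$ and $\psi_0=0$. One can take the sign of $s_{k_o}$ and the centered sign of $s_k$. Given disjoint vertex sets $V_0,\dots,V_r$ of size $n$, the **book matrix** has zero diagonal and entries
$$A_{uv}=\phi(Y_{uv})\prod_{i=1}^r\Big(\frac1{\sqrt n}\sum_{z\in V_i}\psi(Y_{uz})\psi(Y_{vz})\Big),\qquad u\ne v\in V_0.$$
It is a weighted count of books, that is, of $r$ triangles sharing the edge $uv$.

An estimator has **coordinate degree** at most $D$ if it is a sum of square-integrable functions of at most $D$ entries each. This class contains the degree-$D$ polynomials in any bounded entrywise transforms. We write $\mathrm{MMSE}_{\le D}(F)$ for the least mean squared error in estimating $F(W_{12})$ within this class, and $\mathrm{MMSE}(F)$ for the unrestricted one. The benchmark is the scalar error
$$\mathrm{mmse}_0(F)=\mathbb E\operatorname{Var}(F(G)\mid Y_0).$$

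### 2.4 Assumptions

The first hypothesis is in force throughout. The second is used only for the lower bound.

**Hypothesis 2.1 (Informative channel).** The channel does not depend on $N$ or $d$, and $k<\infty$.

**Hypothesis 2.2 (Noisy channel).** There are a probability measure $\nu$ and constants $c,C>0$ such that $p_{\rm out}(dy\mid w)=q(y\mid w)\nu(dy)$, with $q\ge c$ and $\|q(\cdot\mid w)\|_{L^2(\nu)}\le C(1+|w|)^C$.

No smoothness in $w$ is required.

### 2.5 Examples

**Binary channels —** Let $Y=\pm1$ have conditional mean $\zeta(w)$, with $\sup|\zeta|<1$. Hypothesis 2.2 holds. Every compatible pair $(k,k_o)$ occurs, because the Hermite polynomials are linearly independent on $[-1,1]$. For instance,
$$\zeta(w)=\tfrac14\big(\cos w+\sin w-\tfrac12e^{3/2}\sin2w\big)$$
has $(k,k_o)=(2,3)$ and $a_\star=3/2$.

**Contaminated channels —** Replace each output, with probability $\varepsilon$, by an independent sample from $\nu$. This does not change $k$ or $k_o$. Hypothesis 2.2 then holds for every finite alphabet, with $\nu$ uniform. It also holds for $Y=h(w)+\mathsf N(0,1)$ with $h$ of polynomial growth and $\nu$ Cauchy.

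## 3 Main results

We set $\Lambda=(\log d)^{C_0}$. The exponents hidden in $\prec$ do not depend on $C_0$.

### 3.1 Decomposition of Entrywise Transforms and of the Book Matrix

**Proposition 3.1 (Entrywise transforms).** Let $\phi$ be bounded, and let $\Phi=(\phi(Y_{uv}))_{u,v\le n}$ with zero diagonal.

(i) If $k$ is even and $d\le n\le d^{k/2+1}$, then $\Phi$ is residual, and $J$ depends only on the norms $\rho_u$.

(ii) For Types I and III, let $m=(k-j)/2$ and $n=\lceil d^{a_\star}\Lambda\rceil$. Then
$$\Phi-\frac{\phi_k}{\sqrt{j!}\,m!\,(2d)^{m/2}}\,\Sigma\ \text{ is residual, where }\ \Sigma_{uv}=\mathrm{He}_m(\xi_u+\xi_v)\,g_j(S_{uv}).$$

For Type II we have $a_\star<k/2+1$, so part (i) applies at the threshold. The book matrix behaves differently.

**Theorem 3.2 (Spiked decomposition of the book matrix).** For Type II, let $n=\lceil d^{a_\star}\Lambda\rceil$, $\lambda=\sqrt n\,d^{-k/2}$ and $\beta=\phi_{k_o}(\psi_k^2/k!)^r\neq 0$. Then
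$$A-\beta\lambda^r\,(W_{uv})_{u,v\in V_0}\quad\text{is residual.}$$
The $d$ non-zero eigenvalues of the spike have order $\sqrt n\,\Lambda^{(r+1)/2}$.

*Proof.* The conditional mean of each sum over $z$ contains a term of order $\lambda W_{uv}^k$. Together, the $r$ sums multiply $\bar\phi(W_{uv})$ by $W_{uv}^{k_o-1}$. This turns its Hermite component of order $k_o$ into a linear one. Appendix B controls the other terms and also proves Proposition 3.1. ∎

### 3.2 Information-Theoretic Limit

The next statement uses standard arguments (compare [19]) and serves as a baseline.

**Proposition 3.3.** Let $\phi$ be bounded. If $N/d\to\infty$, then $\mathrm{MMSE}(\bar\phi)\to0$. If $N/d\to0$, then $\mathrm{MMSE}(\bar\phi)\to\mathrm{mmse}_0(\bar\phi)$.

*Proof.* See Appendix C. ∎

### 3.3 Algorithmic Limit

**Theorem 3.4 (Efficient recovery).** There are a constant $C$ and a polynomial-time estimator $\hat w$ such that, if $N\ge d^{a_\star}(\log d)^C$, then $\hat w-W_{12}^{\,j}\to0$ in probability.

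*Proof.* We denoise the spectrum of $A$ or of $\Phi$. In the second case we then remove the factor that depends on the norms. See Appendix C. ∎

By symmetry, the theorem applies to every entry. For Type III it makes no claim about signs, which are not identifiable when $k_o=\infty$.

**Theorem 3.5 (Matching low-degree bound).** Under Hypothesis 2.2 there is a constant $C$ such that, if $D\ge1$ and
$$N\le \frac{d^{a_\star}}{(D\log d)^C},$$
then $\mathrm{MMSE}_{\le D}(F)\to\mathrm{mmse}_0(F)$ for every $F$ of polynomial growth.

*Proof.* Appendix D reduces the statement to a combinatorial inequality, which is proved in Appendix E. ∎

**Corollary 3.6 (Zero Fisher information creates a gap).** Assume Hypothesis 2.2, and let $\phi$ be bounded with $\operatorname{Var}\bar\phi(G)>0$. If $k=1$, the statistical scale $N\asymp d$ is reached in polynomial time, up to logarithms. If $k\ge2$, then $a_\star\ge3/2$, and for $d\ll N\le d^{a_\star-\varepsilon}$,
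$$\mathrm{MMSE}(\bar\phi)\to0,\qquad \lim\mathrm{MMSE}_{\le d^{\delta}}(\bar\phi)>0$$
for some $\delta=\delta(\varepsilon)>0$.

*Proof.* Combine the three preceding results with $\mathrm{mmse}_0(F)\ge c\operatorname{Var}F(G)$, which follows from $q\ge c$. ∎

## Appendix A. Hermite Expansions and Cumulants on the Sphere

Functions in this appendix may be Hilbert-valued, and $\gamma$ is the standard Gaussian density.

**Lemma A.1 (Dilation).** If $\zeta$ has polynomial growth and $|\rho^2-1|\le1/2$, then
$$\mathbb E[\zeta(\rho G)\mathrm{He}_\ell(G)]=\rho^\ell\sum_{p\ge0}\frac{(\rho^2-1)^p}{2^pp!}\,\hat\zeta(\ell+2p).$$
For fixed $\ell$ and $m$, this is $O(|\rho^2-1|^m)$ when $\hat\zeta(\ell+2p)=0$ for all $p<m$.

*Proof.* For Hermite polynomials, compare coefficients in
$$\mathbb E[e^{t\rho G-t^2/2}\mathrm{He}_\ell(G)]=(t\rho)^\ell e^{(\rho^2-1)t^2/2}.$$
Both sides of the claim are continuous in $\zeta\in L^2(\gamma)$, since $\rho^2<2$ and $\|\hat\zeta(i)\|\le\sqrt{i!}\,\|\zeta\|_{L^2(\gamma)}$. ∎

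**Lemma A.2 (Truncation).** There is an absolute constant $C$ with the following property. Let $1\le t\le T$ and $2\le T\le d^{1/C}$. Let $\Gamma$ be a set of edges on at most $T$ vertices, and let $F$ on $\mathbb R^\Gamma$ satisfy $\|F(s)\|\le(1+|s|)^T$. If $F_{\le3t}$ is its Hermite projection on total degree at most $3t$, then
$$\big\|\mathbb E\,(F-F_{\le3t})\big((S_e)_{e\in\Gamma}\big)\big\|\le T^{CT}d^{-t/2}.$$

*Proof.* Let $v\le T$ be the number of vertices and $\epsilon=d^{-1/2}$. View $s=(s_{ab})_{a<b}$ as a symmetric matrix with zero diagonal. The joint density $p$ of all the $S_{ab}$ is proportional to $\det(I+\epsilon s)^{(d-v-1)/2}$ on $\{I+\epsilon s\succ0\}$. On this set, $p=Z^{-1}e^{H(\epsilon,s)}\gamma$ with
$$H(z,s)=\tfrac12(z^{-2}-v-1)\log\det(I+zs)+\tfrac12|s|^2 .$$

Expanding the logarithm gives three facts. First, $H(0,s)=0$. Second, the coefficient of $z^i$ has degree at most $i+2\le3i$ in $s$. Third, $|H|\le1$ for complex $|z|\le z_s:=c_1/(v(1+|s|)^3)$, with $c_1$ absolute. The last fact gives $Z\ge e^{-1}\gamma\{|s|\le v\}\ge1/(2e)$.

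Let $Q(s)$ be the Taylor polynomial of $z\mapsto e^{H(z,s)}$ of order $t-1$, evaluated at $\epsilon$. It has degree at most $3t$ in $s$. Cauchy's estimates bound $e^H-Q$ where $\epsilon\le z_s/2$, and bound $Q$ itself elsewhere. Hence, everywhere,
$$|p-Z^{-1}Q\gamma|\le\big(Cv\epsilon(1+|s|)^3\big)^t\,(p+\gamma).$$

The function $F-F_{\le3t}$ is $\gamma$-orthogonal to $Q$, and its norm is at most $T^{CT}(1+|s|)^{3T}$. Finally, $\mathbb E(1+|s|)^{6T}\le T^{CT}$ under both $p$ and $\gamma$, because the even moments of $S_{ab}$ are at most those of $G$. ∎

**Lemma A.3 (Cumulants).** Let $e_1,\dots,e_m$ be edges, possibly repeated. The joint cumulant of $S_{e_1},\dots,S_{e_m}$ vanishes unless all degrees of this multigraph are even and its support is one edge or is 2-connected. Its absolute value is at most $(4m)^{2m}d^{1-m/2}$.

*Proof.* The symmetry $\theta_u\mapsto-\theta_u$ gives the parity condition. Two groups of edges sharing at most one vertex carry independent variables, by rotation invariance. This gives the condition on the support.

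For the bound, put $z_u=\sqrt d\,\theta_u$ and write $\mathbb Ee^{\langle t,z_u\rangle}=e^{h(|t|^2/2)}$. This function of $t$ is an eigenfunction of the Laplacian with eigenvalue $d$, so
$$dh'+2y\,(h''+h'^2)=d .$$
If $h'=\sum_i h_iy^i$, then $h_0=1$ and $(d+2i)h_i=-2\sum_{a+b=i-1}h_ah_b$. Comparison with the Catalan numbers gives $|h_i|\le(8/d)^i$. The cumulant of $2p$ coordinates of $z_u$ equals $(p-1)!\,h_{p-1}$ times the sum, over pairings, of products of Kronecker deltas. Odd cumulants vanish.

Expand $S_{uv}=d^{-1/2}\sum_az_{u,a}z_{v,a}$. By [20], a cumulant of products is the sum, over the partitions of the factors that connect all the products, of the products of block cumulants. Each term is therefore given by a pairing of the $2m$ factors and a grouping of the pairs into blocks, of sizes $p_1,p_2,\dots$.

If the pairing closes the edges into $b$ loops, the sum over coordinates gives $d^b$. Connectedness forces $\sum_i(p_i-1)\ge b-1$, so each term has order at most $d^{1-m/2}$. The numerical factors sum to at most $(2m)^m\,m!\,8^m\le(4m)^{2m}$. ∎

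## Appendix B. Proof of the Spiked Decompositions (Prop. 3.1 and Thm. 3.2)

Let $\mathcal E$ be the event that $|\xi_u|\le\log d$ for all vertices in use. Its complement has probability smaller than any power of $d$. We condition on $\mathcal E$. The vectors remain i.i.d., with norms independent of directions.

### B.1 Kernel matrices

For $\zeta$ of polynomial growth, set $c_\ell(\rho)=\mathbb E[\zeta(\rho S_{12})g_\ell(S_{12})]$. Then
$$\zeta(W_{uv})=\sum_\ell c_\ell(\rho_u\rho_v)\,g_\ell(S_{uv}),$$
and the coefficients are uniformly bounded.

**Lemma B.1.** Fix $\ell,m\ge0$, and suppose $\hat\zeta(\ell+2p)=0$ for $p<m$. Then
$$c_\ell(\rho_u\rho_v)=\frac{\hat\zeta(\ell+2m)}{\sqrt{\ell!}\,m!\,(2d)^{m/2}}\,\mathrm{He}_m(\xi_u+\xi_v)+\tilde O(d^{-(m+1)/2}).$$
Moreover, for each $K$, $c_0(\rho_u\rho_v)$ is within $O(d^{-K})$ of a polynomial of bounded degree in $\rho_u\rho_v$.

*Proof.* Put $\rho=\rho_u\rho_v$, and let $\zeta_{>L}$ be the part of $\zeta$ of Hermite degree above $L$. Apply Lemma A.2, with $t=2K$ and a large constant $T$, to $s\mapsto\zeta_{>L}(\rho s)g_\ell(s)$. By Lemma A.1, the Hermite coefficients of this function up to order $3t$ are $O(d^{-K})$ when $L$ is large. We may therefore assume that $\zeta$ is a polynomial. This proves the second claim.

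For $\zeta=\mathrm{He}_i$, the coefficient $c_\ell$ vanishes unless $i=\ell+2p$. Rodrigues' formula gives
$$\mathbb E[f(S_{12})g_\ell(S_{12})]=\frac{1+O(1/d)}{\sqrt{\ell!}}\;\mathbb Ef^{(\ell)}(S'),$$
where $S'/\sqrt d$ is one coordinate of a uniform unit vector in dimension $d+2\ell$. The variable $S'$ has variance $1+O(1/d)$ and fourth cumulant $-6/d+O(d^{-2})$. Its higher cumulants are $O(d^{1-p})$ at order $2p$, by Lemma A.3. With $t^2=\sqrt{2d}\,y$ we thus have, coefficientwise in $y$,
$$\mathbb Ee^{t\rho S'-t^2/2}=e^{(\xi_u+\xi_v)y-y^2/2}+\tilde O(d^{-1/2}).$$
Hence
$$\mathbb E\,\mathrm{He}_{2p}(\rho S')=\frac{(2p)!}{p!\,(2d)^{p/2}}\big(\mathrm{He}_p(\xi_u+\xi_v)+\tilde O(d^{-1/2})\big).$$
The first claim follows from $\mathrm{He}_{\ell+2p}^{(\ell)}=\frac{(\ell+2p)!}{(2p)!}\mathrm{He}_{2p}$. ∎

The next lemma is a decoupling bound; see [23] for related estimates.

**Lemma B.2.** Let $n\le d^C$. Let $K$ be symmetric with zero diagonal, where $K_{uv}$ is a common function of $(x_u,x_v,Y_{uv})$ bounded by $(\log d)^C(1+|S_{uv}|)^C$. If $\mathbb E[K_{uv}\mid x]=\sum_\ell\beta_\ell(\rho_u,\rho_v)g_\ell(S_{uv})$, then
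$$\|K\|\prec\sqrt n+n\sigma,\qquad \sigma=\sup_\ell\mathsf d_\ell^{-1/2}\|\beta_\ell\|_\infty .$$

*Proof.* The kernel $g_\ell(S_{uv})$ is $\mathsf d_\ell^{-1/2}$ times the projector on the harmonics of degree $\ell$. So the mean kernel $\bar K$ defines an operator of norm at most $\sigma$.

We use Rudelson's inequality [21]: for i.i.d. vectors $y_1,\dots,y_n$ in a Hilbert space,
$$\mathbb E\Big\|\sum_i y_i\otimes y_i\Big\|\le2n\,\|\mathbb E\,y_1\otimes y_1\|+C\log(2n)\,\mathbb E\max_i\|y_i\|^2.$$
The dimension does not appear because, after symmetrization, one works in the span of the $y_i$.

The matrix $K$ is four times the average of its blocks $K_{I,I^c}$ over all subsets $I$. It is enough to bound one block. Given $(x_v)_{v\notin I}$, its rows are i.i.d. Their second moment matrix is the Gram matrix of the functions $\bar K(\cdot,x_v)$, plus a diagonal matrix of size $\tilde O(1)$.

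By Rudelson's inequality, this Gram matrix has expected norm at most $2n\sigma^2+\tilde O(1)$. A second application, now to the rows, gives $\mathbb E\|K_{I,I^c}\|^2\le4n^2\sigma^2+\tilde O(n)$. Markov's inequality concludes. ∎

*Proof of Proposition 3.1.* Take $\zeta=\bar\phi$, and let $J$ be the polynomial approximation of $c_0$ from Lemma B.1. By (2.1) and that lemma,
$$\mathsf d_\ell^{-1/2}c_\ell\prec d^{-(k+\ell)/4}\qquad(1\le\ell\le k).$$
For $\ell>k$, this quantity is $O(d^{-(k+1)/2})$. For $\ell=1$, the bound improves to $d^{-(k+2)/4}$ when $k$ is even, and to $d^{-(k+4)/4}$ for Type III.

In case (i), Lemma B.2 gives $\|\Phi-J\|\prec\sqrt n+nd^{-(k+2)/4}\le2\sqrt n$.

In case (ii), subtract also the leading term of $c_jg_j$. What remains has norm $\prec\sqrt n+nd^{-(k+j+1)/4}\le2\sqrt n$. The diagonal of $\Sigma$ is $\tilde O(d^{j/2})$, which is $\tilde O(\sqrt n)$. ∎

The same argument applies to $K_i=(\phi(Y_{uv})W_{uv}^i)_{u\ne v}$, with $\zeta(w)=\bar\phi(w)w^i$. Subtracting the degrees $0$ and $1$ gives
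$$K_i=\mathbb E[\bar\phi(G)G^{i+1}]\;W+J+E,\qquad\|E\|\prec\sqrt n+n/d,\tag{B.1}$$
where $J$ has bounded rank and bounded entries.

### B.2 Proof of Theorem 3.2

For Type II we have $a_\star<\min(k,\,k/2+1)$. Hence, for large $d$,
$$\lambda\le1,\qquad\lambda n/d\le\sqrt n.\tag{B.2}$$
The non-zero eigenvalues of $W$ are $(1+o(1))n/\sqrt d$. Also $\lambda^rn/\sqrt d\sim\sqrt n\,\Lambda^{(r+1)/2}$, which gives the size of the spike.

Write $A=\Phi\circ P_1\circ\dots\circ P_r$, where
$$P_i=n^{-1/2}\Psi_i\Psi_i^\top,\qquad \Psi_i=(\psi(Y_{uz}))_{u\in V_0,\,z\in V_i}.$$
Let $\sqrt n\,Q$ be the mean of $P_i$ given $(x_u)_{u\in V_0}$, and let $\tilde P_i=P_i-\sqrt n\,Q$. With $B_t=\Phi\circ(\sqrt n\,Q)^{\circ t}$, we have
$$A=\sum_{I\subseteq\{1,\dots,r\}}B_{r-|I|}\circ\prod_{i\in I}\tilde P_i,\tag{B.3}$$
where the product is entrywise.

**Step 1: the conditional means.** Given $x_u$ and $x_v$, the pair $(W_{uz}/\rho_u,\,W_{vz}/\rho_v)$ is Gaussian, with unit variances and correlation $S_{uv}/\sqrt d$. Conditioning on $\mathcal E$ changes expectations by less than any power of $d$. By Mehler's formula, for every $K$ there is $L$ such that, for $u\ne v$,
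$$d^{k/2}Q_{uv}=\sum_{\ell\le L}b_\ell(u)b_\ell(v)W_{uv}^\ell+\tilde O(d^{-K}),$$
where
$$b_\ell(u)=\frac{d^{(k-\ell)/4}}{\sqrt{\ell!}\,\rho_u^\ell}\,\mathbb E[\bar\psi(\rho_uG)\mathrm{He}_\ell(G)].$$

By Lemma A.1, $b_\ell\prec1$ for all $\ell$, and $b_\ell\prec d^{-1/4}$ if $\ell$ is odd or $\ell>k$. Also $b_k=\psi_k/\sqrt{k!}+\tilde O(d^{-1/2})$.

Let $1\le t\le r$. Up to a negligible error, $B_t$ is a finite sum of matrices
$$\lambda^t\,\mathrm{diag}(b)\,K_i\,\mathrm{diag}(b),\qquad b=b_{\ell_1}\cdots b_{\ell_t},\qquad i=\ell_1+\dots+\ell_t.$$
By (B.1) and (B.2), only the multiple of $W$ can fail to be residual. There are two cases.

- Some $\ell_p$ is odd or exceeds $k$. Then $\|b\|_\infty^2\prec d^{-1/2}$, so this multiple has norm $\prec\lambda n/d\le\sqrt n$.
- Otherwise, $i+1$ is odd and at most $tk+1\le k_o$. By (2.1), $\mathbb E[\bar\phi(G)G^{i+1}]$ vanishes unless $t=r$ and all $\ell_p=k$. In that case it equals $\phi_{k_o}$.

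Together with Proposition 3.1(i), this shows that $B_0,\dots,B_{r-1}$ and $B_r-\beta\lambda^rW$ are residual. The same computation with $\phi\equiv1$ and $t=1$ shows that $\sqrt n\,Q$ is residual.

**Step 2: each $\tilde P_i$ is residual.** Proposition 3.1(i), applied on $V_0\cup V_i$, gives $\Psi_i=J+E$ with $\|E\|\prec\sqrt n$. Since $\psi_0=0$, Lemma B.1 gives $J_{uz}\prec d^{-k/4}$. Now
$$\Psi_i\Psi_i^\top=EE^\top+\big(J\Psi_i^\top+\Psi_iJ^\top-JJ^\top\big).$$
The first term has norm $\prec n$, and the second has bounded rank.

Given the vectors in $V_0$, each entry of the second term is a sum of $n$ independent variables of size $\tilde O(1)$ and mean $\tilde O(d^{-k/2})$. By Hoeffding's inequality, it is $\tilde O(\sqrt n+\lambda\sqrt n)$. So $P_i$ is residual, and then so is $\tilde P_i$.

**Step 3: multiplication by $\tilde P_i$.** Let $B=J+E$ be residual, where $J$ and $E$ do not involve the block $V_i$. Write $\tilde P_i=J'+E'$. Then
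$$B\circ\tilde P_i=J\circ J'+J\circ E'+E\circ\tilde P_i .$$

The first term has bounded rank and entries $\tilde O(1)$.

For the second term, choose columns of $J$ of maximal volume. By Cramer's rule, $J$ is a sum of $O(1)$ matrices $ab^\top$ with $\|a\|_\infty\prec1$ and $\|b\|_\infty\le1$. Hence $\|J\circ E'\|\prec\|E'\|$.

For the third term, let $\Delta_z=\mathrm{diag}(\psi(Y_{uz}))_{u}$. Then $E\circ\tilde P_i$ is the centered version of $n^{-1/2}\sum_{z\in V_i}\Delta_zE\Delta_z$. The summands are conditionally independent and have norm $O(\|E\|)$. By the matrix Hoeffding inequality [22], a sum of $n$ independent centered $n\times n$ matrices of norm at most one has norm $O(\sqrt{n\log n})$ with high probability. Hence $\|E\circ\tilde P_i\|\prec\|E\|$.

Thus $B\circ\tilde P_i$ is residual. By induction, every term of (B.3) with $I\ne\emptyset$ is residual. ∎

## Appendix C. Proof of the Recovery Results (Prop. 3.3 and Thm. 3.4)

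### C.1 Proof of Proposition 3.3

The law of $W_{12}$ converges in total variation to that of $G$.

Suppose $N/d\to\infty$. Take a bounded Lipschitz $F$ with $\|F-\bar\phi\|_{L^2(\gamma)}\le\varepsilon$. Consider the configurations $x'\in(\delta\mathbb Z)^{N\times d}$ with $\sum_u\|x'_u\|^2\le4Nd$. There are at most $e^{C_\delta Nd}$ of them. With high probability they include the rounding of $x$, which changes $W_{12}$ by $O(\delta)$ in $L^2$.

Choose $x'$ to minimize $\sum_{u<v}(\phi(Y_{uv})-F(W'_{uv}))^2$. By Hoeffding's inequality and a union bound,
$$\max_{x'}\Big|\sum_{u<v}\big(\phi(Y_{uv})-\bar\phi(W_{uv})\big)F(W'_{uv})\Big|=O\big(N\sqrt{C_\delta Nd}\big)=o(N^2).$$
So $F(W')$ estimates $\bar\phi(W)$ with average squared error $O(\varepsilon^2+\mathrm{Lip}(F)^2\delta^2)+o(1)$. Let $\delta\to0$ and then $\varepsilon\to0$.

Suppose $N/d\to0$. Reveal $x_2,\dots,x_N$ and the projection of $x_1$ on the span of $x_3,\dots,x_N$. This determines every off-diagonal entry of $W$ except $W_{12}$. Conditionally, $W_{12}$ is Gaussian with mean $o(1)$ and variance $1+o(1)$, in probability. Only $Y_{12}$ carries further information about it. ∎

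### C.2 Proof of Theorem 3.4

**Lemma C.1 (Spectral denoising).** Let $M=M_0+J+E$ be a sum of symmetric matrices, with $\|M_0\|\le1$ and $\|E\|\le\delta\le1/2$. Let $\tau$ be the odd continuous function that equals $(t-\delta)_+$ on $[0,2]$, is affine on $[2,4]$, and vanishes beyond $4$. Then
$$\|\tau(M)-M_0\|_F\le C\big(\delta\sqrt{\operatorname{rank}M_0}+\sqrt{\operatorname{rank}J}\big).$$

*Proof.* By Weyl's inequality, $\tau(M_0+E)$ has rank at most $\operatorname{rank}M_0$. It is also within $2\delta$ of $M_0$ in operator norm. This gives the first term.

The Cayley transforms of $M$ and $M_0+E$ are unitary matrices whose difference has rank at most $\operatorname{rank}J$. In the Cayley variable, $\tau$ is a Lipschitz function on the circle. Lipschitz functions of normal matrices are Lipschitz in Frobenius norm. This gives the second term. ∎

Take $\delta=\Lambda^{-1/4}$ with $C_0$ large, and work on a block of $n$ vertices containing $1$ and $2$. By exchangeability, a Frobenius error $o(n)$ implies that the error on the entry $(1,2)$ tends to zero in probability.

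**Type II.** Apply Lemma C.1 to $\sqrt d\,A/(2\beta\lambda^rn)$. By Theorem 3.2, after rescaling we obtain
$$\|\hat W-W\|_F\le Cn(\delta+d^{-1/2})=o(n).$$

**Types I and III.** Choose $\phi$ with $\phi_k\ne0$. The addition formula for spherical harmonics gives
$$\Sigma=\mathsf d_j^{-1/2}\,\mathsf F(\mathsf C\otimes I)\mathsf F^\top.$$
Row $u$ of $\mathsf F$ is the tensor product of $(\mathrm{He}_i(\xi_u)/\sqrt{i!})_{i\le m}$ with an orthonormal basis of degree-$j$ harmonics evaluated at $\theta_u$. The fixed matrix $\mathsf C$ represents the kernel $\mathrm{He}_m(\xi+\xi')$.

The rows of $\mathsf F$ are i.i.d., with second moment $I+o(1)$ and squared norm $\tilde O(d^j)$. Since $n\ge\Lambda d^j$, the matrix Chernoff bound [22] gives $\|\mathsf F^\top\mathsf F/n-I\|\to0$.

The spike in Proposition 3.1(ii) therefore has norm of order $\sqrt{n\Lambda}$. Lemma C.1 produces a matrix $M$ with
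$$\|M\|\le Cn\,\mathsf d_j^{-1/2},\qquad \|M-\Sigma\|_F\le Cn(\delta+d^{-1/2}).$$
It follows that $\sqrt{\mathsf d_j}\,M^2/n$ is within $o(n)$ of $\mathsf d_j^{-1/2}\mathsf F(\mathsf C^2\otimes I)\mathsf F^\top$ in Frobenius norm. Hence, in probability,
$$\frac{\sqrt{\mathsf d_j}}{n}(M^2)_{12}=R_1(\xi_1\xi_2)\,g_j(S_{12})+o(1),\tag{C.1}$$
where
$$R_1(\xi\xi')=\mathbb E[\mathrm{He}_m(\xi+G)\mathrm{He}_m(\xi'+G)]=\sum_{i\le m}\binom mi^2i!\,(\xi\xi')^{m-i}.$$

If $m\ge1$, it remains to estimate $\xi_1\xi_2$. Clip the entries of $M$ at a power of $\log d$ that bounds the off-diagonal entries of $\Sigma$, and call the result $M'$. For large $C_0$, we have $n^{-2}\sum_{u\ne v}|M'_{uv}-\Sigma_{uv}|^4\to0$. The law of large numbers then gives, for $u=1,2$,
$$\frac1n\sum_{z>2}(M'_{uz})^2=R_1(\xi_u^2)+o(1),\qquad\frac1n\sum_{z>2}(M'_{1z}M'_{2z})^2=R_2(\xi_1,\xi_2)+o(1),$$
where $R_2(\xi,\xi')=\mathbb E[\mathrm{He}_m(\xi+G)^2\mathrm{He}_m(\xi'+G)^2]$.

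Since $R_1$ is strictly increasing on $[0,\infty)$, we recover $|\xi_1|$ and $|\xi_2|$. The function $R_2$ is unchanged when both signs are flipped. The polynomial $R_2(\xi,\xi')-R_2(\xi,-\xi')$ is non-zero, because at $\xi'=\xi\ne0$ it equals
$$\tfrac12\,\mathbb E\big(\mathrm{He}_m(G+\xi)^2-\mathrm{He}_m(G-\xi)^2\big)^2>0.$$
Choosing the closer of the two possible values of $R_2$ therefore finds the sign of $\xi_1\xi_2$ with probability tending to one.

Dividing (C.1) by the estimate of $R_1(\xi_1\xi_2)$ recovers $g_j(S_{12})$. Up to $o(1)$, this is $W_{12}$ for $j=1$ and $(W_{12}^2-1)/\sqrt2$ for $j=2$. ∎

## Appendix D. Proof of the Low-Degree Bound (Thm. 3.5)

### D.1 Outline of the Proof

We condition on the norms, bound the gain of any estimator by a sum of squared cumulants, and expand each cumulant in diagrams. Put $e_0=\{1,2\}$.

A **cluster** is a multiset of at least three edges, with all degrees even, whose support is one edge or is 2-connected. A **diagram** is a finite family of clusters, connected through shared edges, that covers $e_0$ and at least one other edge.

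For a covered edge $e$, let $\ell_e$ be its total multiplicity. Set $k_e=k$ if $\ell_e$ is even, and $k_e=k_o$ if $\ell_e$ is odd. Define
$$\mathrm{cost}=\sum_{\text{clusters }\mathsf c}(|\mathsf c|-2)+\frac12\sum_{e\ne e_0}(k_e-\ell_e)_+ ,$$
where the second sum is over covered edges.

**Proposition D.1 (Diagram inequality).** Every diagram on $v$ vertices has $\mathrm{cost}\ge a_\star(v-2)$.

This is proved in Appendix E. Here we deduce the theorem from it.

### D.2 Reduction to cumulants

By truncation, we may assume that $F$ and all summands of the estimators are bounded. Let $\eta(y)=\mathbb E[F(G)\mid Y_0=y]$. It suffices to prove that, uniformly over $f$ of coordinate degree at most $D$,
$$\big|\mathbb E[(F(W_{12})-\eta(Y_{12}))\,f]\big|\le o(1)\,\|f\|_{L^2}.\tag{D.1}$$
Indeed, (D.1) applied to $f-\eta(Y_{12})$ gives
$$\mathbb E(F(W_{12})-f)^2\ge\mathbb E(F(W_{12})-\eta(Y_{12}))^2-o(1),$$
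and the right side tends to $\mathrm{mmse}_0(F)$.

By Cauchy–Schwarz, the event $\mathcal E^c$ contributes $o(1)\|f\|_{L^2}$ to (D.1). We therefore fix norms in $\mathcal E$. All expectations below are conditional on them.

Let $H$ be the mean-zero subspace of $L^2(\nu)$. Define
$$\mu_e=q(\cdot\mid W_e)-1\in H\quad(e\ne e_0),\qquad\mu_{e_0}=(F(W_{12})-\eta)\,q(\cdot\mid W_{12})\in L^2(\nu),$$
and write $\mu^\alpha=\bigotimes_{e\in\alpha}\mu_e$.

Take the Hoeffding decomposition $f=\sum_{|\alpha|\le D}f_\alpha$ under the product of copies of $\nu$, in the entries other than $e_0$. Here $f_\alpha\in L^2(\nu)\otimes H^{\otimes\alpha}$.

Consider one entry and a Hilbert-valued function $h=h_0+h_1$, with $h_0$ constant and $h_1$ of $\nu$-mean zero. The bound $q\ge c$ gives
$$\mathbb E[\|h(Y_e)\|^2\mid x]\ge\|h_0+\langle h_1,\mu_e\rangle\|^2+c\,\|h_1\|^2_{L^2(\nu)}.$$
Use $q\ge c$ at $e_0$, apply this inequality to each other entry in turn, and then apply Jensen's inequality in the directions. As in [15], this yields
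$$\mathbb Ef^2\ge\sum_\beta c^{|\beta|+1}\|h_\beta\|^2,\qquad h_\beta=\sum_{\alpha\supseteq\beta}\langle f_\alpha,\mathbb E\mu^{\alpha\setminus\beta}\rangle,$$
where the bracket contracts the factors in $\alpha\setminus\beta$.

Let $\kappa_\beta$ be the tensor-valued joint cumulant of $\mu_{e_0}$ and $(\mu_e)_{e\in\beta}$. The moment–cumulant relation reads
$$\mathbb E[\mu_{e_0}\otimes\mu^\alpha]=\sum_{\beta\subseteq\alpha}\kappa_\beta\otimes\mathbb E\mu^{\alpha\setminus\beta}.$$
So the expectation in (D.1) equals $\sum_\beta\langle\kappa_\beta,h_\beta\rangle$. By Cauchy–Schwarz, it remains to show
$$\sum_{|\beta|\le D}c^{-|\beta|}\|\kappa_\beta\|^2\to0.\tag{D.2}$$
The term $\kappa_\emptyset=\mathbb E\mu_{e_0}$ tends to zero by Lemmas A.1 and A.2, since $\mathbb E[(F(G)-\eta)\,q(\cdot\mid G)]=0$.

### D.3 Expansion in diagrams

Let $b=|\beta|\ge1$, and let $\Gamma=\beta\cup\{e_0\}$ have $v$ vertices, so that $3\le v\le2b+2$. Regard each $\mu_e$ as a function of $S_e$.

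The cumulant $\kappa_\beta$ is a signed sum, over partitions of $\Gamma$, of products of moments. Each product is the expectation of the same function $\bigotimes_e\mu_e$, on the graph obtained by making the parts vertex-disjoint. Apply Lemma A.2 to each product, with $T=t=C_1b$ and $C_1\ge2a_\star$ large. The hypothesis on $N$ forces $D\le d^{a_\star/C}$, so the lemma applies. We get
$$\kappa_\beta=\sum_{\sum_e\ell_e\le3t}\kappa\big((\mathrm{He}_{\ell_e}(S_e))_{e\in\Gamma}\big)\bigotimes_{e\in\Gamma}\frac{\hat\mu_e(\ell_e)}{\ell_e!}+O\big(t^{Ct}d^{-t/2}\big).\tag{D.3}$$

The $S_e$ are centered and uncorrelated, with variance one. Hence $\log\mathbb E\prod_ee^{t_eS_e-t_e^2/2}$ contains only cumulants of order at least three.

Give the edge $e$ a set of $\ell_e$ legs. The scalar cumulant in (D.3) is then a sum over the partitions of all legs into blocks of size at least three that connect the edges of $\Gamma$. Each block contributes the joint cumulant of its variables. By Lemma A.3, the non-zero terms are diagrams covering exactly $\Gamma$. In particular, every $\ell_e\ge1$.

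For all $e$ we have $\|\hat\mu_e(\ell)\|\le C\sqrt{\ell!}$. For $e\ne e_0$, Lemma A.1 and the definitions of $k$ and $k_o$ give
$$\|\hat\mu_e(\ell_e)\|/\ell_e!\le(\log d)^Cd^{-(k_e-\ell_e)_+/4}.$$
So a diagram with $p=\sum_e\ell_e$ legs contributes at most $(p\log d)^{Cp}d^{-\mathrm{cost}/2}$. There are at most $(2p)^p$ terms with $p$ legs. Moreover, $b<p\le3C_1D$ and $p\le3\,\mathrm{cost}$.

Set $\chi=\max(a_\star(v-2),\,b/3)$, and note that $\chi\le t$. Proposition D.1 now gives
$$\|\kappa_\beta\|^2\le(\Theta/d)^\chi,\qquad \Theta=(D\log d)^{C}.$$

There are at most $N^{v-2}v^{2b}$ sets $\beta$ with given $(v,b)$. Since $b\le3\chi$, a factor $(2v^2/c)^b$ can be absorbed by enlarging $\Theta$. The non-empty sets in (D.2) thus contribute at most
$$\sum_{b\ge1}2^{-b}\sum_{v\ge3}\big(N(\Theta/d)^{a_\star}\big)^{v-2}.$$
This tends to zero when the constant in Theorem 3.5 is large enough. ∎

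## Appendix E. Proof of the Diagram Inequality (Prop. D.1)

Apart from the definitions in Section D.1, the notation of this appendix is local. It suffices to prove three bounds:

- **(a)** $2\,\mathrm{cost}\ge(k+1)(v-2)$ for all channels;
- **(b)** $\mathrm{cost}\ge\big(2-\frac2{k_o+1}\big)(v-2)$ if $k=2$;
- **(c)** $2\,\mathrm{cost}\ge(k+2)(v-2)$ if $k\ge4$ and $k_o\ge k+3$.

We may assume that the cost is finite. A cluster supported on one edge has even size $m\ge4$. Deleting it saves $m-2$, adds at most $m/2$, and preserves parities and connectedness. So we may also assume that every cluster has 2-connected support.

For any set $T$ of covered edges other than $e_0$, and any $\eta\in[0,1]$,
$$2\,\mathrm{cost}\ge\sum_{\mathsf c}2(|\mathsf c|-2)+\eta\sum_{e\in T}(k_e-\ell_e).\tag{E.1}$$
We choose $T$ by exploring the diagram.

### E.1 Decomposition into pieces

Start with $U=\{1,2\}$. Vertices in $U$, and edges with both ends in $U$, are *old*. All others are *new*.

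While $U$ is not the whole vertex set, let $\mathcal C'$ be the family of clusters that contain a new vertex. By connectedness, one of them contains an old edge. We select a **piece** $P\subseteq\mathcal C'$ containing an old edge, **mark** some of its new edges, and add its vertices to $U$.

- In case (a), $P$ is a single cluster, and all its new edges are marked.
- In cases (b) and (c), call a subfamily of $\mathcal C'$ *closed* if it covers each new edge with even $\ell_e$ an even number of times. The family $\mathcal C'$ is closed, so it splits into minimal non-empty closed subfamilies. Let $P$ be one of these that contains an old edge. Mark the new edges whose multiplicity $\ell^P_e$ in $P$ is odd. These edges have odd $\ell_e$, so $k_e=k_o$.

By minimality, $P$ is connected through shared edges, so its support is 2-connected. Clusters that never enter a piece are *leftover*.

For a piece $P$, at the time it is selected, define:

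- $n\ge1$ and $s\ge2$, its numbers of new and old vertices;
- $o$, its number of marked edges;
- $R$, its set of old or marked edges, and $\varrho$, the size of a spanning forest of $R$;
- $h$, the size of a spanning forest of $R$ after all old vertices are identified;
- $L=\sum_{e\in R}\ell_e^P$ and $X=\sum_{e\notin R}(\ell^P_e-2)\ge0$, both summed over edges of $P$;
- $B=\sum_{\mathsf c\in P}(|\mathsf c|-2)$.

We also set
$$\omega=h+s-2-\varrho\ge-1,\qquad Z=L+o-2h\ge0 .$$
If $s=2$, we call $P$ a **page** on its unique old edge.

**Lemma E.1.** Every piece satisfies
$$B\ge X+L+2(n-h)+2\omega.\tag{E.2}$$
If $\omega=-1$ and $Z<4$, then one of the following holds:

1. $Z=3$ and $P$ is a page;
2. $Z=3$ and $R$ is a triangle of old edges;
3. $Z=2$, $h=0$, and $P$ is a page whose old edge has multiplicity two in $P$.

*Proof.* In case (a) we have $X=0$, $h=n$, $\omega=-1$ and $B=L-2$. So (E.2) is an equality.

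In the other cases, let $P$ consist of $|P|$ clusters on $M$ distinct edges. Send each subfamily of $P$ to the sum of its clusters modulo two, viewed in the cycle space of $P$ modulo the cycle space of $R$. This map is linear over $\mathbb F_2$. A subfamily in its kernel is closed, so it is empty or equal to $P$. Comparing dimensions gives
$$|P|-1\le(M-n-s+1)-(|R|-\varrho).$$
Since $B=X+L+2(M-|R|)-2|P|$, this proves (E.2).

Now let $\omega=-1$, so that $\varrho=h+s-1$.

Suppose first that $o>0$. Then some marked edge lies on a cycle of $R$. In case (a) this follows from 2-connectedness. In the other cases it holds because the edges with odd $\ell_e^P$ form a subgraph of $R$ with even degrees. Therefore $L\ge|R|\ge\varrho+1$ and $o\ge h+1$. This gives $Z\ge s+1$, so $Z<4$ leads to alternative 1.

Suppose next that $o=0$. Then $h=0$ and $Z=L$. The old edges connect all the old vertices, and they have even degrees when counted with multiplicity. If $L\le3$, they form a triangle or a doubled edge. These are alternatives 2 and 3. ∎

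### E.2 Proof of (b)

Take $\eta=2/(k_o+1)\le1/2$, so that $\eta k_o=2-\eta$. Let $T$ be the set of all marked edges. If $k_o=\infty$, no edge is marked and $\eta=0$.

A leftover cluster contributes at least $2(|\mathsf c|-2)-\eta|\mathsf c|\ge0$ to (E.1).

Every edge of $T$ that occurs in a piece belongs to its set $R$. By (E.2), the piece and its marked edges together contribute at least
$$2B+(2-\eta)o-\eta L\ \ge\ (4-2\eta)n+\big[2\eta(n-h)+4\omega+(2-\eta)Z\big].$$
The bracket is non-negative if $\omega\ge0$ or $Z\ge3$. Otherwise alternative 3 holds, and the bracket equals $2\eta(n-1)\ge0$.

Since $\sum_Pn=v-2$, we obtain $2\,\mathrm{cost}\ge(4-2\eta)(v-2)$. ∎

### E.3 Proof of (a) and (c)

**Choice of $T$.** For each piece, choose a *frame*: a set of $n$ new edges, $h$ of them marked, that forms a spanning tree once the old vertices are identified. For a page, also choose a new *spare edge* that joins the two components of its frame. Such an edge exists by 2-connectedness.

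We now define candidates, in the order of the exploration.

- Every frame edge is a candidate.
- The spare edge of a page is a candidate if the old edge of that page is a rejected candidate.

Let $p_e$ be the number of pages on $e$. A candidate $e$ is *rejected* if $p_e\ge1$, with one exception: in case (c), a marked candidate is rejected only if $p_e\ge2$. Let $T$ be the set of candidates that are not rejected.

**The set $T$ has no triangle.** Suppose it has one, and consider the last piece that adds one of its vertices. The edges of the triangle at new vertices are candidates of that piece. These candidates form a forest, so the triangle has two old vertices. The path between them through the new vertex cannot lie in the frame, so it uses the spare edge. The piece is then a page on a rejected edge. That edge is the third edge of the triangle, which is a contradiction.

**Contribution of the clusters.** We use (E.1) with $\eta=1$. Since $T$ has no triangle, each leftover cluster contributes a non-negative amount.

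For a candidate $e$, put $\ell_e^0=1$ if it is marked and $\ell^0_e=2$ otherwise. For a piece, let
$$u=\sum_{e\in T\text{ new}}(\ell_e^P-\ell_e^0)+\sum_{e\in T\text{ old}}\ell_e^P ,$$
where the sums run over edges of $P$. Let $L'$ be the total multiplicity in $P$ of its old edges outside $T$. Then $u\le X+L-o-L'$, and (E.2) gives
$$2B-u\ge4n-2h+(Z+L'+4\omega).$$

By Lemma E.1 and the absence of triangles, $Z+L'+4\omega\ge0$ unless $P$ is a page on an edge of $T$. In that case it is at least $-2$. Summing over pieces,
$$2\,\mathrm{cost}\ge\sum_P(4n-2h)+\sum_{e\in T}(k_e-\ell_e^0-2p_e).\tag{E.3}$$

**Contribution of the edges.** For $e\in T$, define $V(e)=k_e-\ell_e^0-2p_e$. For a rejected candidate $e$, define $V(e)$ as the sum of $V$ over the spare edges of its pages. The last sum in (E.3) is then the sum of $V$ over all frame edges. We bound $V$ by backward induction along the exploration.

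In case (a), every edge of $T$ has $V\ge k-1$. Every rejected candidate has a page, so it also has $V\ge k-1$. Since $h=n$, (E.3) gives
$$2\,\mathrm{cost}\ge\sum_P\big(2n+(k-1)n\big)=(k+1)(v-2).$$

In case (c), we claim that $V\ge k-2$ for unmarked candidates and $V\ge k$ for marked ones. There are four possibilities.

- An unmarked edge of $T$ has $V\ge k-2$.
- A marked edge of $T$ has $V\ge k_o-1-2\ge k$.
- A rejected unmarked candidate has a page, so $V\ge k-2$.
- A rejected marked candidate has at least two pages, so $V\ge2(k-2)\ge k$. This is where $k\ge4$ is used.

Each frame has $h$ marked edges, so (E.3) gives
$$2\,\mathrm{cost}\ge\sum_P\big(4n-2h+(k-2)n+2h\big)=(k+2)(v-2).$$
This proves Proposition D.1 and completes the proof of Theorem 3.5. ∎
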